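# When protection from noise requires synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy nonlinear systems that synchronize can each follow their noise-free dynamics, with a mean square error inversely proportional to their number. We prove a converse. Consider $n$ identical units with independent white noises. Each receives its own projection of a Gaussian stimulus of arbitrary dimension, and the units interact through an arbitrary causal linear coupling. Let $\varepsilon$ be the root mean square deviation of their voltages and membrane currents, over a fixed time interval, from those of uncoupled noise-free units.

Assume that the response of a unit has a complex singularity as a function of the stimulus amplitude. If $\varepsilon$ decays at least as fast as some power of $n$, then all but $o(n)$ units fall into at most $n\varepsilon^{2-o(1)}$ synchronized assemblies, which do not depend on the stimulus. For stimuli analytic in time, we verify the assumption for the FitzHugh–Nagumo, Hindmarsh–Rose, Morris–Lecar and Hodgkin–Huxley models. The exponent 2 is attained for the first of these. For non-exploding one-dimensional meromorphic units with square-integrable currents and constant stimuli, synchronization is necessary in this sense exactly when the unit is not affine.

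## Author Summary

A population of linear sensors can remove its own noise even if no two sensors measure the same thing. The correct readings satisfy linear relations, and a linear network can enforce them. We show that this strategy largely fails for standard neuron models driven by smooth Gaussian stimuli. For a linear network of such neurons to gain precision as a power of its size, almost every neuron must have many partners that do nearly the same thing, whatever the stimulus. The required number of partners is essentially the one given by the square-root law.

## Introduction

Groups of coupled cells are often more precise than their members, a phenomenon known as *collective enhancement of precision* [2,3]. Tabareau, Slotine and Pham [1] explained it for nonlinear units that receive a common input. Strong diffusive coupling keeps the units close together, so that their noises average out without being distorted by the nonlinearity. They closed by asking whether synchronization is implicit in the interpretation of population codes. One of their examples was the otolith, where many hair cells jointly encode a few variables.

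With a common input, necessity is immediate: units that all follow one noise-free trajectory are synchronized. The question acquires content when units have different tunings, as they do in a population code. Then $n$ linear units encoding $m$ variables can reach a mean square error of order $m/n$ with no two of them synchronized. One might expect a well-designed recurrent network to do something similar for nonlinear units, perhaps with a worse exponent.

In this article we show that, for Gaussian stimuli and linear couplings, no positive exponent is possible without synchronization. The coupling may be directed, inhibitory, delayed, time-varying and arbitrarily strong. The result needs a nonlinearity hypothesis, which we verify for the classical neuron models under stimuli analytic in time. Within this class, the mechanism of [1] is forced, and so is the size of the synchronized groups, up to a subpolynomial factor.

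## Results

### General analytical result

Fix $T>0$ and $\sigma>0$. A unit has a voltage $v\in\mathbb R$ and possibly internal variables $w\in\mathbb R^{d-1}$. On $[0,T]$, consider the network

$$
dv_i=\big(f(v_i,w_i)+I_i(t)+(\mathbf Kv)_i(t)\big)dt+\sigma\,dW_i,\qquad dw_i=g(v_i,w_i)\,dt,\qquad i=1,\dots,n. \tag{1}
$$

Here $f,g$ are locally Lipschitz, the $W_i$ are independent Brownian motions, and all units start at $(v_0,w_0)$.

Write $V[I]$ for the voltage of an uncoupled noise-free unit with input $I$. Let $(V_i,w_i^\circ)$ be the state of such a unit with input $I_i$. With $\|\cdot\|$ the norm of $\mathcal H=L^2[0,T]$, the **error** $\varepsilon$ is defined by

$$
\varepsilon^2=\frac1n\sum_i\mathbb E\Big(\|v_i-V_i\|^2+\|f(v_i,w_i)-f(V_i,w_i^\circ)\|^2\Big). \tag{2}
$$

Expectations are over both stimulus and noise, and $\varepsilon=\infty$ if (1) explodes. If $f,g$ are globally Lipschitz, the second term is at most a constant times the first.

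We use four hypotheses. The first concerns the network, the second the inputs, and the last two the single unit.

**(H1) The coupling is linear.** $\mathbf K$ is a deterministic bounded linear operator on $\mathcal H^n$. It is causal: $\mathbf Kv$ on $[0,t]$ depends only on $v$ on $[0,t]$. None of our constants depends on its norm.

**(H2) The inputs form a Gaussian population code.** We have $I_i(t)=\mathbf a_i\cdot\mathbf s(t)$, where the *tunings* $\mathbf a_i$ are unit vectors in $\mathbb R^m$. The components of $\mathbf s$ are independent copies of a centred continuous Gaussian process $s$ with $\mathbb E s(0)^2>0$, and are independent of the noise.

**(H3) The unit is well behaved.** $V[I]$ exists on $[0,T]$ for every continuous $I$, and $S^2:=\mathbb E\|\dot V[s]\|^2<\infty$.

For the last hypothesis, write $s=zh+s^\perp$, where $z=s(0)$ and $h(t)=\mathbb E[s(t)z]/\mathbb Ez^2$. The process $s^\perp$ is independent of the amplitude $z$. The *response curve* at time $t$ is

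$$u(z)=V[zh+s^\perp](t).$$

For a constant stimulus, $h=1$ and $s^\perp=0$, so $u$ is the voltage as a function of the injected current.

Call $u$ **singular** if it is analytic near some real point, and can be continued from there along a path in $\mathbb C$ on which it is not a uniform limit of polynomials. This is so if the continuation takes two values at one point. By Cauchy's theorem, it is also so if the continuation has a pole.

**(H4) The unit is nonlinear.** For almost every $s^\perp$, the response curve is singular for all $t$ in some nonempty open interval.

Set

$$
\rho_{ij}=\mathbf a_i\cdot\mathbf a_j,\qquad R=\max_i\sum_j\rho_{ij}^2,\qquad N_i(\delta)=\#\{j:|\rho_{ij}|\ge1-\delta\}.
$$

The *redundancy* $R$ lies between 1 and $n$. It equals $n/m$ if $\sum_i\mathbf a_i\mathbf a_i^T$ is a multiple of the identity. The number $N_i(\delta)\geq1$ counts the units whose tuning nearly equals $\pm\mathbf a_i$.

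**Theorem 1.** *Assume (H1)–(H4). There are $c,C>0$, depending only on the unit, its initial state, the law of $s$, $T$ and $\sigma$, such that for all $n$, $m$, all tunings, all couplings and all $\delta\in(0,1)$,*

$$
\varepsilon^2\ \ge\ c\,\exp\!\Big(-C\sqrt{\tfrac{\log R}{\delta}}\Big)\ \frac1n\sum_{i}\frac1{N_i(\delta)}. \tag{3}
$$

For fixed $\delta$, the exponential factor is $R^{-o(1)}$. A power-law gain must therefore come from nearly duplicated units.

**Corollary 1 (protection implies synchronization).** *Fix a unit, an initial state, a stimulus law, $T$ and $\sigma$. Consider a sequence of networks satisfying (H1)–(H4), with $\varepsilon\to0$ and $\varepsilon\le R^{-\gamma}$ for some fixed $\gamma>0$. (It suffices that $n\to\infty$ and $\varepsilon\le n^{-\gamma}$.) After discarding $o(n)$ units, the rest can be partitioned into at most*

$$n\,\varepsilon^{2-o(1)}$$

*deterministic assemblies such that $\mathbb E\|v_i-v_j\|^2\to0$, uniformly over pairs in the same assembly.*

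This is synchronization in mean square, as in [1]. In particular, the square-root law $\varepsilon=O(n^{-1/2})$ leaves room for only $n^{o(1)}$ assemblies.

### Synchronization in networks of noisy model neurons

We now verify (H4). Call the stimulus *analytic* if $h$ and almost every path of $s$ are analytic near $t=0$. Constant stimuli and finite Fourier sums with Gaussian coefficients are examples.

**Theorem 2.** *Assume (H2) and (H3), with an analytic stimulus. Then (H4) holds in each of the following cases.*

*(a) For some $D\ge2$ and $\beta\neq0$, both $f-\beta v^D$ and $g$ are polynomials of total degree less than $D$.*

*(b) The functions $f,g$ are polynomials in $w$, with coefficients meromorphic in $v\in\mathbb C$ and without real poles, and one of the following holds:*

- *(b1) $f(\cdot,w_0)$ has a pole;*
- *(b2) $f$ is a polynomial, and $g(\cdot,w_0)$ has a pole whose residue vector $\mathbf r$ satisfies $\partial_wf(\cdot,w_0)\cdot\mathbf r\not\equiv0$.*

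*(c) The unit is one-dimensional, $f$ is transcendental entire, and the stimulus is constant.*

The FitzHugh–Nagumo (FN) and Hindmarsh–Rose models, both used in [1], fall under (a). With gating variables initially in $(0,1)$, the Morris–Lecar model falls under (b1) and the Hodgkin–Huxley model under (b2). All four satisfy (H3). These facts are checked in **Methods**.

### Sharpness, extensions and other examples

The next result gives errors that can be attained.

**Theorem 3.** *Assume (H2) and (H3). In each case below, some symmetric diffusive coupling $(\mathbf Kv)_i=\sum_jK_{ij}(v_j-v_i)$, with weights of either sign, achieves the stated bound. The constant $C$ is independent of $n$, $m$, $\ell$ and the tunings.*

*(a) If the units are FN or globally Lipschitz, and the tunings take $q$ distinct values, then $\varepsilon^2\le Cq/n$.*

*(b) If $f,g$ are affine, then $\varepsilon^2\le Cm/n$.*

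*(c) If $f,g$ are globally Lipschitz, then for every $\ell\ge1$,*

$$\varepsilon^2\le C\Big(\tau_\ell^2+\tbinom{m+\ell}{\ell}\big/n\Big).$$

*Here $\tau_\ell$ is the norm of the part of $V[s]$ in Wiener chaoses of order at least $\ell$, and it tends to zero as $\ell\to\infty$.*

Part (a) is the mechanism of [1], applied to each group. Taking groups of equal size with orthogonal tunings shows that the exponent 2 in Corollary 1 cannot be increased.

**Random tunings.** Let $\varepsilon_*$ be the infimum of $\varepsilon$ over all couplings satisfying (H1), chosen with knowledge of the tunings.

**Corollary 2.** *Assume (H2) and (H3). Draw the tunings independently and uniformly, with $m\ge20\log n$. With probability tending to one as $n\to\infty$, we have $|\rho_{ij}|\le1/2$ for all $i\ne j$, and the following hold.*

*(a) Under (H4), $\varepsilon_*\ge e^{-C\sqrt{\log n}}$.*

*(b) Under (H4), if $m\ge n^\alpha$ with $\alpha>0$ fixed, then $\varepsilon_*\ge c_\alpha>0$.*

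*(c) For $f(v)=-\tanh v$, constant stimuli and $m=\lceil20\log n\rceil$, we have $\varepsilon_*=e^{-\Theta(\sqrt{\log n})}$.*

For example, let $n=m^{100}$. Affine units reach $\varepsilon^2=O(m^{-99})$. For the four neuron models with analytic stimuli, no linear coupling makes the error tend to zero. Part (c) shows that the order $\sqrt{\log R}$ in (3) cannot be lowered in general. It also shows that $\varepsilon\to0$ alone would not suffice in Corollary 1.

**One-dimensional units.** Let $f$ be meromorphic on $\mathbb C$, real and without poles on $\mathbb R$. Let the stimulus be constant and assume (H3). *The implication in Corollary 1 holds if and only if $f$ is not affine.*

Indeed, a non-affine $f$ has a pole, is a polynomial of degree at least two, or is transcendental entire, so Theorem 2 applies. If $f$ is affine, take random tunings with $m=\lceil20\log n\rceil$. Theorem 3(b) gives $\varepsilon^2=O(\log n/n)$, yet for $i\ne j$,

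$$\mathbb E\|V_i-V_j\|^2=2(1-\rho_{ij})\tau_1^2\ge\tau_1^2>0.$$

Outside a set of $o(n)$ units, no two are then synchronized.

**Several noisy variables.** Theorem 1 and Corollary 1 also hold when $v$ is a vector, each component has its own noise, and the input enters the first component, which satisfies (H4). The proof is unchanged with $\mathcal H$ vector-valued. This covers the matrix couplings of [1].

**Nonlinear couplings.** Linearity in (H1) cannot be dropped. Suppose the coupling may use the membrane currents $f(v_j,w_j)$. Then globally Lipschitz units reach $\varepsilon^2\le Cm/n$ for any tunings (see **Methods**). Such a coupling contains a model of the neuron's own nonlinearity.

## Discussion

Earlier analyses of collective precision start from units meant to share a trajectory or a rhythm, and estimate the benefit of coupling them. This includes [1], its extension to quorum sensing [5], and the study of network structure in [6]. Bouvrie and Slotine [4] bound the fluctuations of coupled copies from above and below through the Laplacian spectrum. Luçon and Poquet [7] establish phase diffusion on times of order $n$ for mean-field oscillators. Here the units have arbitrary tunings, the bound covers all causal linear couplings, and synchronization is a conclusion. We know of no earlier converse of this kind.

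Recurrent networks were proposed as denoisers of population codes in [8]. De and Chaudhuri [9] showed that common static tuning curves produce activity of very high linear dimension. Lower bounds for linear combinations of ridge functions, obtained by orthogonal polynomial expansions, are familiar in learning theory [10,11]. So is the use of entrywise powers of a correlation matrix in rank bounds [12]. Step 2 of our proof uses these ideas. Step 3 draws on the classical link between Hermite coefficients and complex singularities [13], and on the argument behind Ostrowski's overconvergence theorem.

Two further ingredients are needed for dynamical networks. A large coupling could amplify the small nonlinear terms caused by the noise, and Step 1 shows that this does not help. Also, a *static* cubic response would span only $O(m^3)$ dimensions and present no obstacle to a power law. Theorem 2 shows that evolution in time turns the cubic FN nonlinearity into a branch point.

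The results are asymptotic, and we have not estimated the constants for physiological parameters. The error is measured from stimulus onset and includes the membrane current. Corollary 1 is most informative when $m$ grows with $n$, since tunings in a fixed dimension cluster automatically. Finally, it concerns the protection of the units themselves. It does not say that a downstream decoder needs synchrony to estimate the stimulus.

## Methods

### Proof of the general analytical result

We may assume $\varepsilon<\infty$. Let $J$ be integration from $0$, acting componentwise on $\mathcal H^n$. It is Hilbert–Schmidt (HS) and $\|J\|\le T$. The vector $W$ has covariance operator $JJ^*$.

**Step 1: a protected network yields a linear estimator with small weights.**

If $x=J\mathbf Kx$, causality gives $|x(t)|^2\le T\|\mathbf K\|^2\int_0^t|x|^2$, so $x=0$. Since $J\mathbf K$ is compact, $A=(1-J\mathbf K)^{-1}$ is bounded. Hence $G=AJ$ is HS.

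Put

$$\xi_i=\dot V_i,\qquad \mathbf e_i=v_i-V_i,\qquad r_i=f(v_i,w_i)-f(V_i,w_i^\circ).$$

Then $V=v_0\mathbf 1+J\xi$ and $v=v_0\mathbf 1+J(\xi+r)+J\mathbf Kv+\sigma W$. Therefore

$$
\mathbf e-Gr=(A-1)v_0\mathbf 1+(G-J)\xi+\sigma AW. \tag{4}
$$

The norm of $G$ is uncontrolled, so we apply $M=(1+GG^*)^{-1/2}$ to (4). Since $MM^*+(MG)(MG)^*=1$, the map $(\mathbf e,r)\mapsto M\mathbf e-MGr$ has norm at most one. Define

$$B=MG+(1-M)J,\qquad b=M(A-1)v_0\mathbf 1,\qquad \Delta=b+(B-J)\xi .$$

As $B-J=M(G-J)$, the right side of (4) becomes $\Delta+\sigma MAW$. The noise is centred and independent of $\Delta$, so

$$n\varepsilon^2\ge\mathbb E\|\Delta\|^2+\sigma^2\|MG\|_{\rm HS}^2 .$$

Since $0\le M\le1$,

$$\|1-M\|_{\rm HS}^2\le\operatorname{tr}(1-M^2)=\|MG\|_{\rm HS}^2 .$$

Thus $\|B\|_{\rm HS}\le(1+T)\|MG\|_{\rm HS}$. Write $B_{ij}$ for the blocks of $B$ and $\sigma_1=\sigma/(1+T)$. We obtain

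$$
\sum_iE_i\le n\varepsilon^2,\qquad E_i:=\mathbb E\|\Delta_i\|^2+\sigma_1^2\sum_j\|B_{ij}\|_{\rm HS}^2. \tag{5}
$$

**Step 2: only similar units help to estimate high-order components.**

Expand $V[s]=\sum_kV^{(k)}[s]$ and $\dot V[s]=\sum_k\xi^{(k)}[s]$ in Wiener chaos, so that $\tau_\ell^2=\sum_{k\ge\ell}\mathbb E\|V^{(k)}\|^2$. The inputs $I_i,I_j$ are copies of $s$ with correlation $\rho_{ij}$. Mehler's formula [14, Chapter 4] states that

$$\mathbb E\big(X[I_j]\mid I_i\big)=\rho_{ij}^kX[I_i]$$

for $X$ in the $k$-th chaos.

Fix $\ell\ge1$ and let $U_i=\sum_{k\ge\ell}V^{(k)}[I_i]$. Then $\mathbb EU_i=0$ and $\mathbb E\langle U_i,J\xi_i\rangle=\tau_\ell^2$. Moreover,

$$
|\mathbb E\langle U_i,B_{ij}\xi_j\rangle|=\Big|\sum_{k\ge\ell}\rho_{ij}^k\,\mathbb E\langle V^{(k)},B_{ij}\xi^{(k)}\rangle\Big|\le|\rho_{ij}|^\ell\,\|B_{ij}\|_{\rm HS}\,\tau_\ell S .
$$

Pair $U_i$ with the identity $J\xi_i=b_i+\sum_jB_{ij}\xi_j-\Delta_i$. Since $b_i$ is deterministic,

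$$\tau_\ell\le(\mathbb E\|\Delta_i\|^2)^{1/2}+S\sum_j|\rho_{ij}|^\ell\|B_{ij}\|_{\rm HS}.$$

By Cauchy–Schwarz and $\rho_{ii}=1$, we get $\tau_\ell^2\le(1+S^2/\sigma_1^2)\,E_i\sum_j\rho_{ij}^{2\ell}$. With (5), this gives

$$
\varepsilon^2\ge\frac{\sigma_1^2\,\tau_\ell^2}{\sigma_1^2+S^2}\cdot\frac1n\sum_i\Big(\sum_j\rho_{ij}^{2\ell}\Big)^{-1}\qquad(\ell\ge1). \tag{6}
$$

**Step 3: under (H4), high-order components are not too small.** We claim that

$$
\tau_\ell\ge c\,e^{-C\sqrt\ell}\qquad\text{for every }\ell\ge1. \tag{7}
$$

Rescale $z$ to have unit variance. Let $u$ be singular and square integrable for the Gaussian measure. Let $Q_\ell$ be its orthogonal projection on polynomials of degree less than $\ell$, and let $d_\ell$ be the $L^2$ distance between them.

The normalized Hermite polynomials satisfy $H_k'=\sqrt k\,H_{k-1}$ and $|H_k(0)|\le1$. Taylor's formula gives $|H_k(z)|\le e^{|z|\sqrt k}$ on $\mathbb C$. Hence

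$$|Q_\ell(z)|\le C\sqrt\ell\,e^{|z|\sqrt\ell}.$$

Cover the path $\Gamma$ in the definition of singularity by a finite chain of discs, on each of which the corresponding branch of $u$ is holomorphic and bounded. On these discs, $|u-Q_\ell|\le L_\ell:=Ce^{C\sqrt\ell}$.

Take a small real segment around the starting point of $\Gamma$. There $u-Q_\ell$ has $L^2$ norm at most $Cd_\ell$, and by Cauchy's estimate its $H^1$ norm is at most $CL_\ell$. Its supremum on the segment is therefore at most $C(d_\ell L_\ell)^{1/2}$.

The two-constants theorem [15, §4.3] says that a holomorphic function bounded by $L$, and by $a\le L$ on part of the boundary, is bounded by $a^\omega L^{1-\omega}$, where $\omega$ is the harmonic measure of that part. Apply it in the first disc minus the segment, and then successively along the chain. For some $\omega>0$ independent of $\ell$,

$$\sup_\Gamma|u-Q_\ell|\le C\,d_\ell^{\,\omega}L_\ell^{1-\omega}.$$

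Since $u$ is singular, the left side is bounded below by a positive constant. So $d_\ell\ge e^{-C(u)\sqrt\ell}$ for all $\ell\geq1$.

Now let $u$ be the response curve. By (H3), for almost every $s^\perp$ it is square integrable at every $t$. By (H4) and Fubini's theorem, there is an integer $C$ such that the measurable set

$$\{(t,s^\perp):d_\ell(t,s^\perp)\ge e^{-C\sqrt\ell}\text{ for all }\ell\}$$

has positive measure. Given $s^\perp$, the sum $\sum_{k<\ell}V^{(k)}$ is a polynomial in $z$ of degree less than $\ell$. Hence $\tau_\ell^2\ge\mathbb E\int_0^Td_\ell^2\,dt$, and (7) follows.

**Step 4: conclusion.** Take $\ell=1+\lceil\log R/(2\delta)\rceil$. Then

$$\sum_j\rho_{ij}^{2\ell}\le N_i(\delta)+R(1-\delta)^{2\ell-2}\le2N_i(\delta).$$

Substituting this and (7) into (6) proves Theorem 1. ∎

**Proof of Corollary 1.** Let $\Lambda=\log(1/\varepsilon)\to\infty$ and $\delta=\Lambda^{-1/2}$. Since $\log R\le\Lambda/\gamma$, Theorem 1 gives

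$$1\le\Sigma:=\sum_i\frac1{N_i(\delta)}\le Cn\varepsilon^2e^{C\Lambda^{3/4}/\sqrt\gamma}.$$

Choose $q=\lceil\Lambda\Sigma\rceil$ units independently and uniformly as centres. Call $i$ covered if $|\rho_{ij}|\ge1-\delta$ for some centre $j$. The expected number of uncovered units is at most

$$\sum_ie^{-qN_i(\delta)/n}\le n\Sigma/q\le n/\Lambda .$$

Fix a choice that achieves this bound. Classify each covered unit by one centre that covers it and by the sign of the correlation. This gives at most $2q\le n\varepsilon^{2-o(1)}$ classes.

Within a class, $|\mathbf a_i-\mathbf a_j|\le2\sqrt{2\delta}$, so $\rho_{ij}\ge1-4\delta$. By dominated convergence,

$$\mathbb E\|V_i-V_j\|^2=2\sum_k(1-\rho_{ij}^k)\,\mathbb E\|V^{(k)}\|^2\to0$$

uniformly over such pairs. Finally, discard the units with $\mathbb E\|v_i-V_i\|^2>\varepsilon$, of which there are at most $n\varepsilon$. The triangle inequality completes the proof. ∎

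### Singular response curves of model neurons

Two facts are used in cases (a) and (b). First, the uniform limits of polynomials along a fixed path form a closed algebra. Second, suppose a holomorphic differential equation and its initial value depend holomorphically on a parameter $\eta$. If the solution for $\eta=0$ continues along a compact path in complex time, then so do the solutions for small $\eta$, holomorphically in time and $\eta$.

Fix an analytic $s^\perp$, and recall that $h(0)=1$. In cases (a) and (b) we show that $u$ is singular for all small $t>0$.

**Case (a).** Set $z=\eta^{-D}$, $t=\eta^{D-1}\theta$ and $(v,w)=(X,Y)/\eta$. The equations become

$$
X'=\eta^Df(X/\eta,Y/\eta)+h(\eta^{D-1}\theta)+\eta^Ds^\perp(\eta^{D-1}\theta),\qquad Y'=\eta^Dg(X/\eta,Y/\eta),
$$

with initial value $\eta(v_0,w_0)$. They are holomorphic at $\eta=0$. There $Y=0$ and $X=\Psi$, where

$$\Psi'=1+\beta\Psi^D,\qquad\Psi(0)=0.$$

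The inverse of $\Psi$ is $\theta(\psi)=\int_0^\psi dx/(1+\beta x^D)$. Along a ray on which $\beta x^D>0$, it tends to a finite $\theta_*\ne0$. Near infinity we have the convergent expansion

$$\theta_*-\theta(\psi)=\frac{\psi^{1-D}}{(D-1)\beta}\big(1+O(\psi^{-D})\big).$$

So $\Psi$ has a pole at $\theta_*$ if $D=2$, and a branch point if $D>2$. Consequently there is a path in $\mathbb C\setminus\{0\}$, starting at a small $y_0>0$, along which $y\Psi(y^{D-1})$ continues analytically and is not a uniform limit of polynomials.

For real $t>0$ put $\lambda=t^{1/(D-1)}$, and take $\theta=y^{D-1}$, $\eta=\lambda/y$. For small $t$, the identity

$$\lambda\,u\big((y/\lambda)^D\big)=y\,X(y^{D-1};\lambda/y)$$

holds for real $y$ near $y_0$, and it continues $u$ along the image of the path. As $t\to0$, the right side converges uniformly to $y\Psi(y^{D-1})$. If $u$ were nonsingular along a sequence $t\to0$, this limit would be a uniform limit of polynomials in $y$, a contradiction.

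**Case (b).** Set $z=1/\eta$ and $t=\eta\theta$. Then

$$v'=h(\eta\theta)+\eta s^\perp(\eta\theta)+\eta f(v,w),\qquad w'=\eta g(v,w).$$

Along any fixed path from $0$ on which $v_0+\theta$ avoids the poles,

$$v=v_0+\theta+\eta X_1+\eta^2X_2+O(\eta^3),\qquad w=w_0+\eta Y_1+O(\eta^2).$$

With $f$, $g$ and their derivatives evaluated at $(v_0+\theta,w_0)$, we have $Y_1'=g$. Up to added polynomials in $\theta$, we also have

$$X_1'=f,\qquad X_2'=\partial_vf\,X_1+\partial_wf\cdot Y_1 .$$

Take a path that first follows the real axis to some $\theta_0>0$ and afterwards avoids $0$. On its second part, put $\eta=t/\theta$ with $t>0$ small. This continues $u$ along $z=\theta/t$. Uniformly as $t\to0$,

$$
\frac\theta t\big(u(\theta/t)-v_0-\theta\big)\to X_1,\qquad 
\frac{\theta^2}{t^2}\big(u(\theta/t)-v_0-\theta\big)-\frac\theta tX_1\to X_2 .
$$

In case (b1), $X_1$ has a pole or a logarithmic branch point. Let the path circle it and use the first limit, as in (a).

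In case (b2), $X_1$ is a polynomial. A turn around the pole adds $2\pi\mathrm i\,\partial_wf\cdot\mathbf r\not\equiv0$ to $X_2'$, so $X_2$ is multivalued. The second limit then gives the conclusion.

**Case (c).** Translate so that $v_0=0$. We use the Wiman–Valiron theorem [16] in the following form. For a transcendental entire $f$, there are points $p_j\to\infty$ and numbers $\nu_j\to\infty$ such that, with $M_j=f(p_j)$,

$$|M_j|=\max_{|x|\le|p_j|}|f(x)|,\qquad f(p_je^{\zeta/\nu_j})/M_j\to e^\zeta\quad\text{locally uniformly in }\zeta .$$

Transcendence also gives $|M_j/p_j|\to\infty$.

Choose any times $t=t_j$ with $100\le|p_j|/(t_j|M_j|)\le200$; they tend to zero. It suffices to show that, for every such choice, the response curve is singular along a subsequence. For large $j$, it is then singular on the whole interval of admissible times.

We study the travel-time equation

$$\Theta(v,z):=\int_0^v\frac{dx}{z+f(x)}=t. \tag{8}$$

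Let $1\le|v|\le|p_j|$ and let $j$ be large. Schwarz's lemma gives $|f(x)|\le2|M_jv/p_j|\le|v|/(50t)$ for $|x|\le|v|$. On the disc $|zt/v-1|\le1/2$, we thus have $|f/z|\le1/25$ and $|z\Theta/v-1|\le1/24$.

By Rouché's theorem, (8) has exactly one root $z=Z(v)$ in this disc. It is simple, holomorphic in $v$, and satisfies $|Zt/v-1|\le1/24$. For real $v$ near 1 it is real, and $u(Z(v))=v$. Since $\partial_v\Theta\ne0$, we have $Z'\ne0$ wherever the root is continued as a simple root. The local inverses of $Z$ therefore continue $u$. It remains to continue $Z$ until it takes one value at two different points.

Write $v=p_je^{\zeta/\nu_j}$ and $z=M_j\alpha$. Let $\alpha_j=Z(p_j)/M_j$, so that $95\le|\alpha_j|\le209$. Equation (8) becomes

$$\phi_j(\alpha)-\phi_j(\alpha_j)=-\psi_j(\alpha,\zeta)/\nu_j,$$

where

$$
\phi_j(\alpha)=\int_0^1\frac{dx}{\alpha+f(xp_j)/M_j},\qquad 
\psi_j(\alpha,\zeta)=\int_0^\zeta\frac{e^{x/\nu_j}\,dx}{\alpha+f(p_je^{x/\nu_j})/M_j}.
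$$

For $|\alpha|>10$, the $\phi_j$ are uniformly bounded and $|\alpha^2\phi_j'+1|<1/2$. Pass to a subsequence along which $\alpha_j\to\alpha_*$ and $\phi_j\to\phi$. Then $\phi'(\alpha_*)\neq0$.

Fix a simple path from $0$ to $10$, and then vertically to $10+2\pi\mathrm i$, that avoids the zeros of $\alpha_*+e^\zeta$. For large $j$, Rouché's theorem continues the root, as a simple root $\alpha_j(\zeta)$, to a neighbourhood of this path. Uniformly there,

$$\nu_j\big(\alpha_j(\zeta)-\alpha_j\big)\to-\frac1{\phi'(\alpha_*)}\int_0^\zeta\frac{dx}{\alpha_*+e^x}.$$

The integral over the vertical segment vanishes, as one sees by expanding in powers of $e^{-x}$. The limit is nonconstant, so Hurwitz's theorem gives $\zeta_j\to10+2\pi\mathrm i$ with $\alpha_j(\zeta_j)=\alpha_j(10)$. The continuation of $u$ thus takes the distinct values $p_je^{10/\nu_j}$ and $p_je^{\zeta_j/\nu_j}$ at one point. This proves Theorem 2. ∎

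**The four models.** For FN, $f=\mu(v-v^3/3+w+I_0)$ with $\mu>0$, and $g$ is affine. For Hindmarsh–Rose, $f$ is $-v^3$ plus a quadratic in $v$ plus a linear function of $w$, and $g$ is a quadratic in $v$ plus a linear function of $w$. Both fall under (a) with $D=3$. In both, $x=(v,w)$ satisfies $\frac d{dt}|x|^2\le C(1+|x|^2+I^2)$. Since $\sup|s|$ has all moments, (H3) follows.

For Morris–Lecar and Hodgkin–Huxley, the gating variables stay in $[0,1]$ and $|f|\le C(1+|v|)$, which gives (H3). The Morris–Lecar calcium current contains a hyperbolic tangent of an affine function of $v$, so (b1) holds.

In the standard Hodgkin–Huxley model, $f$ is a polynomial and contains the term $-g_{Na}w_1^3w_2(v-E_{Na})$. The closing rate of $w_2$ is $(1+e^{-(v+35)/10})^{-1}$. It has a simple pole at $-35+10\pi\mathrm i$, where the five other rates are holomorphic. Hence $\partial_wf\cdot\mathbf r$ is a nonzero multiple of $v-E_{Na}$, and (b2) holds.

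### Networks that attain the bounds

Let $P$ be an orthogonal projection of $\mathbb R^n$ with $P\mathbf 1=\mathbf 1$, and take $\mathbf K=-n(1-P)$. This is the diffusive coupling with weights $K_{ij}=nP_{ij}$. Its semigroup is $e^{t\mathbf K}=P+e^{-nt}(1-P)$. The Gaussian process $\zeta(t)=\sigma\int_0^te^{(t-t')\mathbf K}dW(t')$ satisfies

$$\mathbb E\zeta_i(t)^2\le\sigma^2\Big(TP_{ii}+\frac1{2n}\Big). \tag{9}$$

**Theorem 3 for Lipschitz units.** With $\mathbf e,r$ as in Step 1,

$$\mathbf e(t)=\int_0^te^{(t-t')\mathbf K}r(t')\,dt'-\int_0^tne^{-n(t-t')}(1-P)V(t')\,dt'+\zeta(t).$$

By Young's inequality, the second term has norm at most $\|(1-P)V\|$. Gronwall's lemma, applied together with the equation for $w-w^\circ$, gives

$$n\varepsilon^2\le C\big(\mathbb E\|(1-P)V\|^2+\operatorname{rank}P\big).$$

For (a), let $P$ average over each group of equal tunings. For (b), let it project on the span of $\mathbf 1$ and the $m$ columns of the tuning matrix. In both cases $(1-P)V=0$.

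For (c), let $P$ project on the vectors $(Q(\mathbf a_i))_i$, where $Q$ ranges over polynomials of degree less than $\ell$. Its rank is at most $\binom{m+\ell}\ell$. By multilinearity of Wick products, $V^{(k)}[\mathbf a\cdot\mathbf s]$ is a polynomial of degree $k$ in the unit vector $\mathbf a$. Hence $\mathbb E\|(1-P)V\|^2\le n\tau_\ell^2$.

**Theorem 3(a) for FN units.** Use the same group averaging, and consider a group of size $N$. By (9), $\mathbb E\zeta_i^2\le C/N$. Put $\varphi(v)=\mu(v-v^3/3)$, $x_i=v_i-V_i-\zeta_i$ and $y_i=w_i-w_i^\circ$. Then

$$\dot x_i=\big[\varphi(V_i+\zeta_i+x_i)-\varphi(V_i+\zeta_i)\big]+\big[\varphi(V_i+\zeta_i)-\varphi(V_i)\big]+\mu y_i+(\mathbf Kx)_i,$$

and $\dot y_i$ is linear in $x_i+\zeta_i$ and $y_i$.

We have $\varphi'\le\mu$, and $\sum_ix_i^5(\mathbf Kx)_i\le0$ over the group. The second bracket has sixth moment at most $CN^{-3}$. Gronwall's lemma for $\sum_i(x_i^6+y_i^6)$, together with symmetry, gives $\mathbb E(\mathbf e_i^6+y_i^6)\le CN^{-3}$ on $[0,T]$.

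Since $|r_i|\le C|\mathbf e_i|(1+V_i^2+\mathbf e_i^2)+C|y_i|$, Hölder's inequality bounds the $i$-th term of (2) by $C/N$. Summing over the groups gives $\varepsilon^2\le Cq/n$. ∎

**Proof of Corollary 2.** For $i\ne j$, the spherical cap bound gives $\mathbb P(|\rho_{ij}|\ge x)\le2e^{-mx^2/2}$. A union bound with $x=1/2$ proves the first assertion. Then $N_i(1/4)=1$ for all $i$, and Theorem 1 gives (a).

For (b), take $x=m^{-1/3}$ and a fixed $\ell\ge3/(2\alpha)$. With probability tending to one, $\sum_j\rho_{ij}^{2\ell}\le2$ for all $i$. Now apply (6) and (7).

For (c), the lower bound follows from (a) and Theorem 2(b1). For the upper bound, normalize $z$ to unit variance. The derivative of $\tanh$ is bounded on $|\operatorname{Im}v|\le1$. By Gronwall's lemma, there is $r_0\in(0,1]$ such that $u$ is holomorphic and differs from its central value by at most 1 on every disc of radius $r_0$ with real centre, for all $t\le T$. So $|\partial_z^ju|\le j!\,r_0^{-j}$ on $\mathbb R$ for $j\geq1$.

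Using $H_k'=\sqrt kH_{k-1}$, we get for $1\le j\le\ell/2$

$$(\ell/2)^j\tau_\ell^2\le\mathbb E\|\partial_z^jV\|^2\le T(j/r_0)^{2j}.$$

For large $\ell$, the choice $j=\lfloor r_0\sqrt\ell/2\rfloor$ gives $\tau_\ell^2\le T2^{-j}$. Take $\ell=\lfloor c\log n\rfloor$, with $c$ so small that $\binom{m+\ell}\ell\le\sqrt n$. Theorem 3(c) then gives the upper bound. ∎

**The nonlinear coupling.** Let $P$ be as in Theorem 3(b), so that $PI=I$. Put $\chi_i=v_i-v_0-Jf(v_i,w_i)$, and replace $\mathbf Kv$ in (1) by $-n(1-P)\chi$. Then

$$d\chi=\big(I-n(1-P)\chi\big)dt+\sigma\,dW,$$

so $\chi=JI+\zeta$. Each unit therefore solves its noise-free integral equation with the additional term $\zeta_i$. For globally Lipschitz units, Gronwall's lemma and (9) give $\varepsilon^2\le Cm/n$. ∎
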